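\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\large\bf A short proof of the conjectures of Witte--Forrester and Marchal on the correlation functions of Gaussian Beta Ensembles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

\noindent{\bf Abstract}: Witte and Forrester conjectured the form of the large $N$ expansion of the resolvent of the Gaussian $\beta$ ensemble. Marchal extended the conjecture to all correlation functions at coinciding points and proved it for four families of coefficients. We replace his separate arguments by one induction on the loop equations, written in a variable in which no cancellation occurs. This proves his theorem and the whole conjecture, including the exact degrees of the numerators. One misprinted degree in the extended conjecture is corrected, and the explicit leading term of the resolvent is set aside.

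\section{Notation and loop equations}

\subsection{The problem and earlier work}

For $\kappa=\beta/2>0$ and $T>0$, the Gaussian Beta Ensemble is the probability measure on $\mathbb R^N$ with partition function
\begin{equation}
Z_N=\int d\lambda\,\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,e^{-\frac{N\kappa}{2T}\sum_i\lambda_i^2}.
\end{equation}
Each order in the $1/N$ expansion of its correlation functions is, after normalization, a polynomial in $\hbar=\sqrt\kappa-1/\sqrt\kappa$. From six orders of the resolvent, Witte and Forrester \cite[Conjecture 1]{WF} guessed the denominators, degrees and parities of the coefficients of these polynomials. Marchal \cite{M} generalized their guess to the $n$-point functions at coinciding points. His main theorem covers four families of coefficients. Three are treated by successive inductions on explicit recursions for the numerators. For the fourth, the hermitian case $\hbar=0$, he appeals to the topological recursion of Eynard and Orantin \cite{EO}. A separate argument concerns the decay at infinity.

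Two other results are close. For the hermitian resolvent, Haagerup and Thorbj{\o}rnsen \cite{HT} used a third order differential equation to write each correction as a positive combination of half-integer powers of $x^2-4T$. For general $\beta$, Chidambaram, Do{\l}\c{e}ga and Osuga \cite{CDO} described the analytic structure of the correlation functions through the refined topological recursion of \cite{CE,KO}. We use none of these results.

Our proof follows all partial derivatives at coinciding points at once. Marchal lists this among possible approaches in \cite[Section 6]{M}, without carrying it out. An induction of this kind also appears in the work of Bender and Canfield \cite{BC} on Tutte's equations for maps. What makes it short here is that no formula for the derivatives is needed. In a suitable variable they are polynomials with nonnegative coefficients, up to a power of $\sqrt{x^2-4T}$, and we only keep track of that power and of the degree. Positivity also shows that the leading coefficients of the numerators do not vanish, a point which the exact degrees require and which is not discussed in \cite{M}.

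\subsection{Correlation functions and their large $N$ expansion}

The correlation functions are the joint cumulants
\begin{equation}
W_n(x_1,\dots,x_n)=\Big\langle\sum_{i}\frac1{x_1-\lambda_i},\dots,\sum_{i}\frac1{x_n-\lambda_i}\Big\rangle_c .
\end{equation}
By \cite{BG} they have an asymptotic expansion
\begin{equation}
W_n\sim\sum_{g\ge0}\Big(\frac NT\Big)^{2-n-g}\sqrt\kappa^{\,2-2n-g}\,W_n^{(g)} .
\end{equation}
The $W_n^{(g)}$ are symmetric, and holomorphic for $x_i\notin[-2\sqrt T,2\sqrt T]$. The first one is
\begin{equation}
W_1^{(0)}(x)=\frac{x-y}2,\qquad y=y(x)=\sqrt{x^2-4T}\underset{x\to\infty}{\sim}x .
\end{equation}

\subsection{Loop equations}

Let $I=\{x_2,\dots,x_n\}$ and let $\partial_1$ be the derivative in the first argument. For $(n,g)\ne(1,0)$ the standard loop equations (\cite{CE}; see \cite[(2.5)--(2.14)]{WF}) are
\begin{align}
y(x_1)W_n^{(g)}(x_1,I)={}&\hbar\,\partial_1W_n^{(g-1)}(x_1,I)+W_{n+1}^{(g-2)}(x_1,x_1,I)\notag\\
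&+\sideset{}{'}\sum_{J\subseteq I,\ 0\le h\le g}W_{|J|+1}^{(h)}(x_1,J)\,W_{n-|J|}^{(g-h)}(x_1,I\setminus J)\notag\\
&+\sum_{i=2}^n\frac{\partial}{\partial x_i}\,\frac{W_{n-1}^{(g)}(x_1,I\setminus x_i)-W_{n-1}^{(g)}(x_i,I\setminus x_i)}{x_1-x_i}.\label{loop}
\end{align}
Terms with a negative upper index are zero, and the prime removes the two products containing $W_1^{(0)}$. As in \cite{WF,M}, these equations are the starting point. They show at once that $W_n^{(g)}$ involves only the powers $\hbar^{g-2r}$ with $0\le 2r\le g$.

\section{Preparing the recursion}

By analytic continuation it is enough to prove our identities for real variables larger than $2\sqrt T$.

\subsection{Rewriting the last term}

Differentiating $\frac{f(a)-f(b)}{a-b}=\int_0^1f'((1-t)a+tb)\,dt$ in $b$ turns the $i$-th summand in the last line of \eqref{loop} into
\begin{equation}\label{avg}
\int_0^1t\,\big(\partial_1^2W_{n-1}^{(g)}\big)\big((1-t)x_1+tx_i,\ I\setminus x_i\big)\,dt .
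\end{equation}
This classical form of a divided difference has no singularity at coinciding points.

\subsection{A variable adapted to derivatives}

Set
\begin{equation}
s=-\frac{x+y}{2y},\qquad\text{so that}\qquad s(1+s)=\frac T{y^2},\quad y'=-(1+2s),\quad s'=\frac{2s(1+s)}y .
\end{equation}
For a polynomial $p$ we then have
\begin{equation}\label{der}
\frac d{dx}\,\frac{p(s)}{y^m}=\frac{m(1+2s)\,p(s)+2s(1+s)\,p'(s)}{y^{m+1}} .
\end{equation}
The reason for choosing $s$ is that this formula contains no minus sign.

\subsection{The first correlation functions}

The function $W_1^{(0)}$ enters the right side of \eqref{loop} only for $(n,g)=(1,1)$ and $(2,0)$, respectively through
\begin{equation}\label{seeds}
\hbar\,\partial_1W_1^{(0)}=\hbar(1+s)\qquad\text{and}\qquad\partial_1^2W_1^{(0)}=\frac{2s(1+s)}y=\frac{2T}{y^3}.
\end{equation}
These two equations give
\begin{equation}\label{first}
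W_1^{(1)}(x)=\frac{\hbar(1+s)}y,\qquad W_2^{(0)}(x,x)=\frac{s(1+s)}{y^2}.
\end{equation}

\section{Main theorem}

\begin{definition}
Following \cite{M}, define $w_{n,2r}^{(g)}$ by
\[
W_n^{(g)}(x,\dots,x)=\sum_{0\le2r\le g}\hbar^{g-2r}\,w_{n,2r}^{(g)}(x).
\]
\end{definition}

\begin{theorem}\label{main}
Let $n\ge1$ and $0\le 2r\le g$, with $(n,g)\ne(1,0)$. There are polynomials $A$ and $B$, depending on $n,g,r$ and $T$, such that
\begin{equation}\label{form}
w_{n,2r}^{(g)}(x)=\frac{A(x)}{y^{5n+3g-7}}+\frac{B(x)}{y^{5n+3g-6}} .
\end{equation}
\begin{itemize}
\item If $2r<g$, then $\deg A=2n+g-3$ and $\deg B=2n+g-2$, and the leading coefficients of $A$ and $B$ are opposite.
\item If $2r=g$, then $A=0$ and $\deg B=2n+g-4$.
\end{itemize}
Each nonzero numerator has the parity of its degree.
\end{theorem}

\begin{theorem}\label{decay}
For all $n\ge1$ and $g\ge0$, the function $W_n^{(g)}(x,\dots,x)$ and each of its coefficients $w_{n,2r}^{(g)}(x)$ are $O(x^{-(3n+2g-2)})$ as $x\to\infty$.
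\end{theorem}

Together these statements are Conjecture 3.1 of \cite{M}. The main theorem of that paper is the case of $w_{1,0}^{(g)}$, $w_{1,2}^{(g)}$, $w_{2,0}^{(g)}$ and $w_{n,g}^{(g)}$, and its second theorem is the decay estimate. The case $n=1$ is the conjecture of Witte and Forrester. They also predict that the order of decay is exact, which we check in section \ref{scope}.

\begin{remark}
The printed statement in \cite{M} needs two adjustments. For even $g$ and $2r<g$ it gives $\deg A=2n+g-4$. This is a misprint: $A=-x$ for $w_{1,0}^{(2)}$, and both \cite{WF} and the proofs in \cite{M} use the degree stated above. Also, $W_1^{(0)}=(x-y)/2$ must be left out of theorem \ref{main}, since the prescribed degree would be $-2$.
\end{remark}

\section{The induction and proof of theorem \ref{decay}}

\begin{definition}\label{type}
Let $m,d\ge0$ be integers. A smooth function $F(x_1,\dots,x_n)$, polynomial in $\hbar$, has \textbf{type} $(m,d)$ if each of its partial derivatives, of any order $k\ge0$, takes at $x_1=\dots=x_n=x$ the form $f=y^{-m-k}p(s,\hbar)$, where:
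\begin{enumerate}
\item[(a)] $p$ is a polynomial with nonnegative coefficients, of degree at most $d+k$ in $s$;
\item[(b)] at $\hbar=0$, $y^{m+d}f$ is a rational function of $x$;
\item[(c)] $p(-1,\hbar)=0$.
\end{enumerate}
\end{definition}

For a function of one variable, each condition need only be checked for $k=0$. For (a) and (c) this follows from \eqref{der}, and for (b) from the rationality of $y'/y$. Hence the two functions in \eqref{seeds} have types $(0,1)$ and $(1,2)$, and $1/y$ satisfies (a) and (b) with $(m,d)=(1,0)$.

\begin{lemma}\label{rules}
Types obey the following rules.
\begin{enumerate}
\item A given type is preserved by sums, by multiplication by $\hbar$, by renaming, identifying or adding variables, and by the operation $F\mapsto\int_0^1tF((1-t)x_1+tx_i,I\setminus x_i)\,dt$.
\item A partial derivative adds $(1,1)$ to the type.
\item Types add in a product, and division by $y(x_1)$ adds $(1,0)$.
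\end{enumerate}
\end{lemma}

\begin{proof}
Sums and multiplication by $\hbar$ are clear. For the other operations in rule 1, the chain rule expresses a derivative of the new function, at coinciding points, as a combination with constant nonnegative coefficients of derivatives of $F$ of the same order. Rule 2 is contained in the definition. Rule 3 is Leibniz's formula, in which (c) is needed for only one of the two factors.
\end{proof}

From now on we write
\begin{equation}
m=3n+2g-4,\qquad d=2n+g-2 .
\end{equation}
Both are positive when $(n,g)\ne(1,0)$.

\begin{proposition}\label{key}
For $(n,g)\ne(1,0)$, every term on the right side of \eqref{loop} has type $(m-1,d)$, and $W_n^{(g)}$ has type $(m,d)$.
\end{proposition}

\begin{proof}
By rule 3 the first assertion implies the second. We prove it by induction on $m$. For $(n,g)=(1,1)$ and $(2,0)$ it follows from the types of \eqref{seeds} and rule 1. In all other cases the induction hypothesis applies to every function present on the right side:
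\begin{itemize}
\item $W_n^{(g-1)}$ has type $(m-2,d-1)$ and is differentiated once;
\item $W_{n+1}^{(g-2)}$ has type $(m-1,d)$;
\item in each product the types add up to $\big(3(n+1)+2g-8,\ 2(n+1)+g-4\big)$;
\item $W_{n-1}^{(g)}$ has type $(m-3,d-2)$ and is differentiated twice in \eqref{avg}.
\end{itemize}
In each case lemma \ref{rules} gives type $(m-1,d)$.
\end{proof}

In particular, for $(n,g)\neq(1,0)$,
\begin{equation}\label{diag}
W_n^{(g)}(x,\dots,x)=y^{-m}\,p_n^{(g)}(s,\hbar),
\end{equation}
where the polynomial $p_n^{(g)}$ is unique because $s$ is not constant. By (c) it is divisible by $1+s$, and
\begin{equation}\label{eps}
\varepsilon:=-(1+s)=\frac{x-y}{2y}\underset{x\to\infty}{\sim}\frac T{x^2}.
\end{equation}
So the coefficient of each power of $\hbar$ in \eqref{diag} is $O(x^{-m-2})$. Since also $W_1^{(0)}\sim T/x$, theorem \ref{decay} is proved.\qed

\section{Proof of theorem \ref{main}}

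\subsection{Coefficients that cannot vanish}\label{lower}

Write $p\succeq\tilde p$ if the polynomial $p-\tilde p$ in $s$ and $\hbar$ has nonnegative coefficients. Whenever both sides are defined,
\begin{equation}\label{mono}
p_n^{(g+1)}\succeq\hbar\,p_n^{(g)},\qquad p_{n+1}^{(g)}\succeq p_n^{(g)},\qquad p_n^{(g+2)}\succeq p_{n+1}^{(g)} .
\end{equation}
To see this, write $W_n^{(g)}=R/y(x_1)$, where $R$ is the right side of \eqref{loop}. All terms of Leibniz's formula for $\partial_1^kW_n^{(g)}$ satisfy (a). Keep only the one in which $R$ is not differentiated. Since $y^2(1/y)'=1+2s$ and $y^3(1/y)''=2+12s+12s^2$, we get at coinciding points
\[
y^{m+1}\,\partial_1W_n^{(g)}\succeq p_n^{(g)},\qquad \tfrac12\,y^{m+2}\,\partial_1^2W_n^{(g)}\succeq p_n^{(g)} .
\]
Now take \eqref{loop} at coinciding points for $(n,g+1)$, $(n+1,g)$ and $(n,g+2)$. By proposition \ref{key} we may again keep a single term, respectively $\hbar\,\partial_1W_n^{(g)}$, $\frac12\partial_1^2W_n^{(g)}$ and $W_{n+1}^{(g)}$. This gives \eqref{mono}.

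Thus the coefficients of $p_n^{(g)}$ cannot decrease when $n$ increases by $1$ or $g$ by $2$. Starting from \eqref{first}, we obtain for $(n,g)\ne(1,0)$
\begin{equation}\label{low}
\begin{aligned}
p_n^{(g)}&\succeq p_1^{(g-2r)}\succeq\hbar^{g-2r-1}p_1^{(1)}=\hbar^{g-2r}(1+s)&&\text{if }0\le 2r<g,\\
p_n^{(g)}&\succeq p_{n+g/2}^{(0)}\succeq p_2^{(0)}=s(1+s)&&\text{if $g$ is even.}
\end{aligned}
\end{equation}

\subsection{Back to the variable $x$}

Let $q(s)$ be the coefficient of $\hbar^{g-2r}$ in $p_n^{(g)}$, so that $w_{n,2r}^{(g)}=y^{-m}q(s)$. Since $\deg q\le d$, the expression $Y^dq\big(-\frac{x+Y}{2Y}\big)$ is a homogeneous polynomial of degree $d$ in $x$ and $Y$. Replacing $Y^2$ by $x^2-4T$ reduces it to $B(x)+YA(x)$, where $B$ has the parity of $d$ and $A$ that of $d-1$. Taking $Y=\pm y$ gives
\begin{equation}\label{pm}
B+yA=y^dq(s)=O(x^{d-2}),\qquad B-yA=(-y)^dq(\varepsilon),
\end{equation}
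where the estimate at infinity is theorem \ref{decay}. As $m+d=5n+3g-6$, the first identity is \eqref{form}. It remains to find the degrees.

If $2r<g$, then $q(0)>0$ by \eqref{low}. Adding and subtracting the identities \eqref{pm} gives
\[
B\sim\tfrac12q(0)(-x)^d,\qquad xA\sim-\tfrac12q(0)(-x)^d .
\]
So $B$ and $A$ have degrees $d$ and $d-1$, and opposite leading coefficients.

If $2r=g$, then $B+yA$ is rational by (b), so $A=0$. Now \eqref{pm} gives $q(\varepsilon)=O(x^{-2})$, hence $q(0)=0$. Moreover $q'(0)>0$ by \eqref{low}, and $d$ is even. Therefore $B=y^dq(\varepsilon)\sim q'(0)\,T\,x^{d-2}$, and $B$ has degree $d-2$.\qed

\section{Scope of the method}\label{scope}

The next statement is not needed for the theorems of \cite{M}. It settles the last clause of the conjecture of \cite{WF}.

\begin{proposition}
For $n\ge1$ and $0\le2r\le g$, there is $c>0$ such that $w_{n,2r}^{(g)}(x)\sim(-1)^gc\,x^{-(3n+2g-2)}$ as $x\to\infty$. Hence $W_n^{(g)}(x,\dots,x)$ has exactly this order, unless $\hbar=0$ and $g$ is odd, when it vanishes.
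\end{proposition}

\begin{proof}
The case $(n,g)=(1,0)$ is explicit. The equations \eqref{loop} are invariant under
\[
y\to-y,\qquad\hbar\to-\hbar,\qquad W_n^{(g)}\to(-1)^nW_n^{(g)} .
\]
This substitution replaces $s$ by $\varepsilon$ and preserves \eqref{der}. The two functions \eqref{seeds} become $(-\hbar)\varepsilon$ and $2\varepsilon(1+\varepsilon)/(-y)$, which satisfy (a) in the new variables. The proofs of (a) and of \eqref{mono} used neither (b) nor (c), so they apply again. They now start from the polynomials $(-\hbar)\varepsilon$ and $\varepsilon(1+\varepsilon)$ in place of $p_1^{(1)}$ and $p_2^{(0)}$. Since $n+m$ is even, the chains of inequalities \eqref{low} give
\[
w_{n,2r}^{(g)}=(-1)^gy^{-m}\,\tilde q(\varepsilon)
\]
for a polynomial $\tilde q$ with $\tilde q\,'(0)\ge1$. Theorem \ref{decay} forces $\tilde q(0)=0$, so we may take $c=T\tilde q\,'(0)$. Finally, $\hbar$ is real, so the nonzero numbers among the $\hbar^{g-2r}$ all have the same sign.
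\end{proof}

The method has two limits. It describes the correlation functions and their derivatives at coinciding points, and gives no closed form at distinct points, for which we refer to \cite{CDO}. It also relies on the quadratic potential, both for the absence of unknown polynomials in \eqref{loop} and for the rule \eqref{der}.

\appendix
\section{Illustration: the first polynomials}

The proofs do not use this appendix. The first polynomials in \eqref{diag} are:
\[
\begin{array}{c|c|l}
(n,g)&(m,d)&p_n^{(g)}/(1+s)\\ \hline
(1,1)&(1,1)&\hbar\\
(2,0)&(2,2)&s\\
(1,2)&(3,2)&\hbar^2(2+5s)+s\\
(2,1)&(4,3)&\hbar(1+15s+22s^2)\\
(3,0)&(5,4)&2s(3+16s+16s^2)\\
(1,3)&(5,3)&\hbar^3(10+55s+60s^2)+\hbar(1+22s+34s^2)
\end{array}
\]
Substituting $s=-(x+y)/(2y)$ in the third and fourth lines gives
\[
W_1^{(2)}(x)=\hbar^2\Big(-\frac x{y^4}+\frac{x^2+T}{y^5}\Big)+\frac T{y^5},\qquad
W_2^{(1)}(x,x)=\hbar\Big(\frac{x^2+4T}{2y^6}-\frac{x^3+18Tx}{2y^7}\Big),
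\]
in agreement with \cite{WF,M}.

\begin{thebibliography}{9}

\bibitem{WF} N.S. Witte, P.J. Forrester, Moments of the Gaussian $\beta$ ensembles and the large-$N$ expansion of the densities, \emph{J. Math. Phys.} 55 (2014), arXiv:1310.8498.

\bibitem{M} O. Marchal, Elements of proof for conjectures of Witte and Forrester about the combinatorial structure of Gaussian Beta Ensembles, arXiv:1405.1182.

\bibitem{EO} B. Eynard, N. Orantin, Invariants of algebraic curves and topological expansion, \emph{Commun. Number Theory Phys.} 1 (2007), 347--452.

\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, Asymptotic expansions for the Gaussian Unitary Ensemble, arXiv:1004.3479.

\bibitem{CDO} N.K. Chidambaram, M. Do{\l}\c{e}ga, K. Osuga, $\mathfrak b$-Hurwitz numbers from refined topological recursion, arXiv:2412.17502.

\bibitem{CE} L. Chekhov, B. Eynard, Matrix eigenvalue model: Feynman graph technique for all genera, \emph{JHEP} 12 (2006), 026.

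\bibitem{KO} O. Kidwai, K. Osuga, Quantum curves from refined topological recursion: the genus 0 case, arXiv:2204.12431.

\bibitem{BC} E.A. Bender, E.R. Canfield, The asymptotic number of rooted maps on a surface, \emph{J. Combin. Theory Ser. A} 43 (1986), 244--257.

\bibitem{BG} G. Borot, A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, \emph{Comm. Math. Phys.} 317 (2013), 447--483, arXiv:1107.1167.

\end{thebibliography}

\end{document}
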